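# Normalized Momentum Descent Follows the Switched Flow Through Its Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

The switched flow predicts that momentum postpones the oscillation of normalized gradient descent and then multiplies its speed by $K_\beta=(1+\beta)/(1-\beta)$. The existing tracking theorem assumes an established period-two orbit and a spectral gap, and it excludes the switch itself. We prove tracking from a zero buffer in the stable phase, through any number of switches and eigenvalue crossings, for every $\beta\in[0,1)$. The result needs a perturbation of size $\sigma$, of the gradients or of the loss, which may be almost exponentially small. If the geometry changes by $\delta$ per update, then over $O(1/\delta)$ updates the speed error is $O(\sqrt{\delta\log(1/\sigma)})$, and a transversal switch costs $O(\log(1/\sigma))$ updates. Both orders are sharp, and without a perturbation the statement is false. On open quadratics, a perturbed learning-rate warm-up attains the full predicted speedup from every initialization with high probability.

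## 1 Introduction

Anonymous (2026), cited below as [A26], explains the benefit of momentum in full-batch normalized descent through a *switched flow*. The flow moves at speed $\eta$ while the normalized sharpness $\theta_1$ is below $2K_\beta$, and at speed $2K_\beta\eta/\theta_1$ otherwise. In experiments it predicts entire training runs.

The theory covers less. Theorem 4.1 of [A26] bounds the distance to the flow by $C\eta(1+\delta k)$ if the run starts near a period-two orbit, the top normal eigenvalue stays simple, and $\theta_1$ stays above the threshold. From a zero buffer and without such a local assumption, the guaranteed speedup is below $2$, however large $K_\beta$ is. Crossing the switch and acquiring the orbit from a zero buffer are left open. This leads to our question:

*Does normalized momentum descent follow the switched flow through its switches, and how closely?*

At a switch, the contraction used in [A26] vanishes. Moreover, the stable phase can make the transverse displacement exponentially small, so that oscillation starts far too late. We show that a tiny perturbation removes this delay up to a logarithm. Our contributions are the following.

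- **Tracking through switches.** One error bound covers both phases, tangential and repeated switches, and multiple top eigenvalues (Theorem 3.1). Away from these degeneracies it needs no perturbation and gives back the bound of [A26].
- **Matching lower bounds.** The cost of one switch and the worst-case speed error are optimal up to constants. Unperturbed tracking fails on an analytic planar loss (Theorem 3.3).
- **The full speedup from every initialization.** On open quadratics, a perturbed warm-up yields exactly the asymptotic speed of the flow (Theorem 3.4).

Section A discusses earlier work and the ideas we borrow. Sections B to E contain the proofs.

## 2 The switched-flow model

### 2.1 Loss geometry

Fix $\beta\in[0,1)$, $\eta>0$ and $d\ge2$, and write $|\cdot|$ for the Euclidean norm. Let $z(s)$, $s\in I=[-4,S+4]$, be a gradient-flow path of a $C^3$ loss $L$ on $\mathbb R^d$, with arclength measured in units of $\eta$:
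$$z'=\eta e,\qquad e=-\nabla L(z)/B,\qquad B=|\nabla L(z)|.$$
Let $N(s)$ be an orthonormal normal frame with $N'=-e\,e'^\top N$. Set
$$\Psi(s,u)=z(s)+\eta N(s)u,\qquad \Theta=\frac{\eta}{B}N^\top\nabla^2L(z)N,$$
and let $\theta_1$ be the top eigenvalue of $\Theta$. We use the geometric setting of [A26, Assumption F.1 and Equation (51)].

**Assumption 2.1 (Loss geometry).**

1. On $I$, the spectrum of $\Theta$ lies in $[\theta_-,\theta_+]$ and $B\in[B_-,B_+]$, where $\theta_-,B_->0$.
2. The map $\Psi$ is injective on $I\times\{\eta|u|<\rho\}$. Its image is called the tube.
3. We have $|e'|\le\delta$ and $|(\log B)'|\le\delta$ on $I$, and $\eta^2\|\nabla^3L\|\le\delta B_-$ on the tube.

Put $A=\Theta/(2K_\beta)$, with eigenvalues $a_1\ge a_2\ge\cdots$ and a unit top eigenvector $\phi$. Let $f=\max\{1,a_1\}$. The *margin* $\Delta$ is the difference between the two largest entries of the list $(1,a_1,a_2,\dots)$. It vanishes exactly at a switch and where the top eigenvalue is multiple in the oscillatory phase.

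The switched flow is $X_\beta(t)=z(\bar s(t))$, where $\bar s$ is the inverse of the clock $t(s)=\int_0^sf$. It reaches $z(S)$ at time $T_\beta=t(S)$.

### 2.2 The algorithm and its perturbations

With gradient errors $\omega_k$, `NormGD-M` is
$$m_{k+1}=\beta m_k+(1-\beta)(\nabla L(x_k)+\omega_k),\qquad x_{k+1}=x_k-\eta\frac{m_{k+1}}{|m_{k+1}|}.\tag{1}$$
Let $0\le\sigma\le\delta$. We allow either of two models.

**(N) Gradient noise.** The $\omega_k$ are independent and uniform on the ball of radius $\sigma B_-$.

**(R) Exact gradients of a random nearby loss.** Here $\omega_k=\nabla(\tilde L-L)(x_k)$, where
$$\tilde L(x)=L(x)+\sum_{j\in\mathbb Z^d}\varphi\Big(\frac{x}{c_1\eta}-j\Big)\langle\zeta_j,x-c_1\eta j\rangle .$$
The $\zeta_j$ are independent and uniform on the same ball. The fixed smooth function $\varphi$ equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$, and $c_1$ is a small constant chosen in Section D. Once $\tilde L$ is drawn, (1) is the unmodified deterministic algorithm on $\tilde L$.

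### 2.3 Admissible starts

Write $x_k=\Psi(s_k,u_k)$ and $m_k=B(s_k)(-h_ke(s_k)+N(s_k)p_k)$, and put $Z_k=(u_k,h_k,p_k)$. Freezing $\Theta$ gives the map
$$h^+=\beta h+1-\beta,\qquad p^+=\beta p+(1-\beta)\Theta u,\qquad u^+=u-\frac{p^+}{|(h^+,p^+)|}.\tag{2}$$
A pair $(\Theta,Z_0)$ with $\Theta\succ0$ and $h_0\ge0$ is *admissible* if $\Delta>0$ and its orbit under (2) satisfies $(-1)^kp_k\to\pm\sqrt{f^2-1}\,\phi$.

**Lemma 2.2 (Admissible starts).** The admissible pairs form a relatively open set. It contains every pair with $\theta_1<2$, the pair $(\Theta,0)$ when $\theta_1<2K_\beta$, and the period-two states along $\phi$ when $\theta_1>2K_\beta$ is simple.

A zero buffer is therefore allowed at any bounded offset if $\theta_1(0)<2$, and at small offsets if $\theta_1(0)<2K_\beta$.

## 3 Provable flow tracking and acceleration

### 3.1 General losses: flow tracking

Let $n_\beta=\min\{k:s_k\ge S\}$. For a resolution $\epsilon>0$, define
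$$\psi(s)=\frac{\delta}{\Delta(s)+\epsilon}+\epsilon\,\mathbf 1\{\Delta(s)\le2\epsilon\},\qquad \mathcal R(t)=\int_0^t\psi(\bar s(r))\,dr .$$

**Theorem 3.1 (Tracking through switches).** Let $\mathcal K$ be a compact set of admissible pairs. There are $c,C>0$, depending only on $\mathcal K,\beta,d,\theta_\pm$ and $B_+/B_-$, with the following property. Suppose that Assumption 2.1 holds with $\rho\ge C\eta$, that $s_0=0$ and $(\Theta(0),Z_0)\in\mathcal K$, and that $C\sqrt\delta\le\epsilon\le c$.

In either model with $\sigma>0$, outside an event of probability at most $C(1+T_\beta)\sigma^{-1}e^{-c\epsilon^2/\delta}$, the run stays in the tube through time $n_\beta$ and
$$|x_k-X_\beta(k)|\le C\eta\,(1+\mathcal R(k))\qquad\text{for all }k\le\min\{n_\beta,T_\beta\},$$
$$|n_\beta-T_\beta|\le C(1+\mathcal R(T_\beta)).$$
If $\Delta\ge\epsilon$ on $[0,S]$, these conclusions hold surely, including for $\sigma=0$.

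When $\Delta$ is bounded below, a small constant $\epsilon$ gives $\mathcal R(k)\le C\delta k$. This is Theorem 4.1 of [A26], up to the constant in the tube width. The new cases are summarized next.

**Corollary 3.2 (Rates).** In the setting of Theorem 3.1, let $\Lambda=\log((1+T_\beta)/\sigma)$ and suppose that $\delta\Lambda$ is small enough. With probability at least $1-\sigma$, the following hold for all $k\le\min\{n_\beta,T_\beta\}$.

(a) With no further assumption,
$$|x_k-X_\beta(k)|\le C\eta\,(1+k\sqrt{\delta\Lambda}).$$

(b) Suppose that the degeneracies are transversal, meaning that $\Delta(\bar s(t))\ge\kappa\min\{1,\delta|t-t_1|,\dots,\delta|t-t_m|\}$ for some times $t_i$ and some $\kappa>0$. Then, with constants that also depend on $\kappa$,
$$|x_k-X_\beta(k)|\le C\eta\,(1+\delta k+m\Lambda).$$

For horizons of order $1/\delta$, the relative error thus tends to zero whenever $\sigma=e^{-o(1/\delta)}$. A run that starts from a zero buffer in the stable phase then gains the full factor $K_\beta$ after the switch, to leading order.

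### 3.2 Planar valleys: matching lower bounds

**Theorem 3.3 (Sharpness).** Fix $\beta\in[0,1)$ and $\eta=1$. There are $c,r_0>0$ such that the following holds for all small $\delta$ and all $0\le\sigma\le\delta^3$. Put $\Lambda_*=\min\{\log(1/\sigma),1/\delta\}$. There are two planar losses that satisfy Assumption 2.1 with variation $O(\delta)$ on any tube of fixed width, start uniformly inside the stable phase, and have the following property. For every run with $s_0=0$, $|u_0|\le r_0$, $m_0=0$ and arbitrary gradient errors of size $O(\sigma)$, there is $k\le2/\delta$ such that:

(a) for the first loss, which is analytic and has one transversal switch, $|x_k-X_\beta(k)|\ge c\Lambda_*$;

(b) for the second loss, $|x_k-X_\beta(k)|\ge c\,\delta^{-1}\sqrt{\delta\Lambda_*}$.

Both rates in Corollary 3.2 are therefore sharp. If $\sigma\le e^{-1/\delta}$, and in particular if $\sigma=0$, the error is comparable to the distance traveled.

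### 3.3 Open quadratics: the full speedup

Let $L(x)=\frac12x^\top Hx+b^\top x$ with $H\succeq0$ and $0\ne b\in\operatorname{Ker}H$. Put $\rho_1=\eta\lambda_{\max}(H)/|b|$ and $V_T=(L(x_0)-L(x_T))/(\eta T)$.

**Theorem 3.4 (Warm-up attains the speed of the flow).** Let $\rho_1>2$ and $m_0=0$, and let $x_0$ be arbitrary. Run (1) with learning rates $\eta_k=\eta\min\{1,1/\rho_1+k/W\}$. For $k<W$, use noise (N) of radius $\sigma|b|$, where $0<\sigma\le1/W$, and use no noise afterward. There are $c,C>0$, independent of $W$ and $\sigma$, such that for $W\ge C$,
$$\mathbb P\Big(V_T\to|b|\min\Big\{1,\frac{2K_\beta}{\rho_1}\Big\}\Big)\ge1-CW\sigma^{-1}e^{-cW}.$$

Without momentum, the speed is $2|b|/\rho_1$ from almost every start [A26, Theorem 4.2]. That theorem obtains the momentum speed above only locally and, in the oscillatory phase, only for a simple top eigenvalue. The perturbed warm-up removes both restrictions.

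## 4 Conclusion

Under a perturbation that is not exponentially small, the switched flow describes `NormGD-M` across switches and eigenvalue crossings, with errors of sharp order. We retain the assumption of positive normal curvature and do not optimize the constants in $\beta$ or $d$. We make no claim for arbitrary zero-buffer starts deep in the oscillatory phase, where experiments on the scalar model find other attractors (Itin, 2026).

## A Related work

**Flows at the edge of stability.** The switched flow, the coordinates and the form of our planar examples come from [A26], whose flow is related to the central flows of Cohen et al. (2025). Arora et al. (2022) prove a limiting flow for slightly perturbed normalized descent near a manifold of minimizers, without momentum. Regis and Chewi (2026) derive flows for momentum methods and observe that rounding errors affect the onset of oscillation. Our concern is a rigorous error bound across that onset.

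**Delayed bifurcations.** Delayed loss of stability is classical (Neishtadt, 1987; Baesens, 1991). Berglund and Gentz (2002) establish the scale $\sqrt{\delta\log(1/\sigma)}$ for a scalar diffusion crossing a pitchfork. Closest to our setting, Itin (2026) studies a scalar momentum model whose relativistic case is (2) with $h=1$. That work gives a linear delay theory, a heuristic estimate of the effect of noise, and experiments. The phenomenon and its scale are thus known. We add nonlinear tracking on general multidimensional losses, with no transversality or gap assumption along the path, and with perturbations that may be far smaller than the geometric errors.

**Energies and escape from saddles.** For $\beta=0$, our potential is the Lyapunov function of [A26, Theorem E.1], up to an additive constant. Related variational descriptions of two-cycles appear in Litman (2026) and Regis (2026). Our energy is a modified energy in the sense of Hairer et al. (2006); see Orvieto (2026) for heavy ball. Lemma 2.2 uses the classical heavy-ball convergence range (see Ghadimi et al., 2015). Bounding a stuck set by coupling two runs is due to Jin et al. (2017, 2018). We combine their idea with a moving projection, because a stalled run here need not stay where the Hessian of the potential is nearly constant.

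## B Key lemmas on the alternating buffer

**Notation.** Let $F(q)=\sqrt{1+|q|^2}$, so that $\nabla F=q/F$ and $F^{-3}I\preceq\nabla^2F\preceq I$. Let $g(x)=x+1/x$ and
$$\mathcal Lq_k=\frac{q_{k+1}+(1+\beta)q_k+\beta q_{k-1}}{2(1+\beta)}.$$
In this section, a *run* is a sequence of vectors $q_k$ and symmetric matrices $A_k$, with spectra in a fixed interval $[a_-,a_+]\subset(0,\infty)$, such that for $k\ge1$
$$\mathcal Lq_k=A_k\nabla F(q_k)+\xi_k,\qquad|\xi_k|\le C_0\beta^k+C\delta,\qquad\|A_k-A_{k-1}\|\le C\delta.\tag{3}$$
Sections C and D verify (3) for $q_k=(-1)^kp_k$.

For a matrix $A$, define $f$ and $\Delta$ as before and put
$$G=\max\{\Delta,\epsilon\},\qquad R=\max\{|a_1-1|,\epsilon\}.$$
Then $\epsilon\le G\le R\le C$, and $f,\Delta,G,R$ are $2$-Lipschitz in $A$. A subscript $k$ denotes evaluation at $A_k$, and $F_k=F(q_k)$. We choose small constants in the order $c_0,j_0,\tau$, and then take $\epsilon$ and $\delta/\epsilon^2$ small.

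### B.1 The potential

Let $\Sigma=A^{-1}-f^{-1}I\succeq0$ and
$$U(q)=U_A(q)=\tfrac12q^\top A^{-1}q-F+\tfrac12g(f)=\tfrac12q^\top\Sigma q+\frac{(F-f)^2}{2f}\ge0 .$$
Direct calculation gives
$$\nabla U=\Sigma q+(f^{-1}-F^{-1})q,\qquad 2U=q^\top\nabla U+g(f)-g(F).\tag{4}$$

**Lemma B.1 (Geometry near the minimum).** There are $c_0,C>0$, depending only on $a_\pm$, such that $U(q)\le c_0GR$ implies the following.

(a) $|F-f|\le R/2$ and $|q|^2\le CR$.

(b) $|F-f|\le C|\nabla U|/\sqrt R+C\epsilon\mathbf 1\{\Delta<\epsilon\}$. If $\Delta\ge\epsilon$, then also $U\le C|\nabla U|^2/G$.

(c) If $A'$ has spectrum in $[a_-,a_+]$ and $\|A'-A\|\le\delta'\le G/4$, then $U_{A'}(q)-U(q)\le C\delta'R$. If $\Delta\ge\epsilon$, this difference is also at most $C\delta'\sqrt{RU/G}+C\delta'^2R/G$.

*Proof.* Part (a) follows from $(F-f)^2\le2fc_0R^2$ and $f-1\le R$. When $R=f-1$, it also gives $|q|^2\ge2(F-1)\ge R$. The first bound in (c) follows from (a) and $0\le g'(x)\le2(x-1)$ for $x\ge1$. For the rest we distinguish three cases.

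*Case $\Delta<\epsilon$.* If $R=\epsilon$, then (b) follows from (a). Otherwise $R=f-1$. Take the inner product of the first identity in (4) with $q$, and use $q^\top\Sigma q\le2c_0\epsilon R$ and $|q|^2\ge R$.

*Case $\Delta\ge\epsilon$ and $a_1<1$.* Here $f=1$, $G=R$ and $\Sigma\succeq GI$. By (4), $q^\top\nabla U\ge2U\ge G|q|^2$. Hence $(F-1)^2\le2U\le|\nabla U|^2/G$, which is (b). Since $f$ also equals $1$ at $A'$, the difference in (c) is at most $C\delta'|q|^2\le C\delta'\sqrt{RU/G}$.

*Case $\Delta\ge\epsilon$ and $a_1>1$.* Here $R=f-1$, $\Sigma\phi=0$, and $\Sigma\succeq cGI$ on $\phi^\perp$. Write $q=y\phi+q_\perp$. Then $|q_\perp|^2\le CU/G\le Cc_0R$, so $y^2\ge R/2$. The $\phi$-component of (4) gives $|F-f|\le C|\nabla U|/\sqrt R$, and hence $|\Sigma q|\le C|\nabla U|$. Since $q^\top\Sigma q\le C|\Sigma q|^2/G$, part (b) follows.

For (c), let $q_*=\operatorname{sign}(y)\sqrt{f^2-1}\,\phi$. Then $U(q_*)=0$ and
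$$|q-q_*|\le2|q_\perp|+\frac{|F^2-f^2|}{|q|}\le C\sqrt{U/G}.$$
Therefore $U_{A'}(q)-U(q)\le U_{A'}(q_*)+C\delta'\sqrt{RU/G}$. Let $\Sigma'$ and $f'$ correspond to $A'$. The nonzero eigenvalues of $\Sigma'$ are at least $cG$, and $|\Sigma'\phi|\le C\delta'$. So $\phi^\top\Sigma'\phi\le C\delta'^2/G$. Together with $|f'-f|\le\delta'$, this gives $U_{A'}(q_*)\le C\delta'^2R/G$. ∎

### B.2 An energy valid in both phases

Put $v_k=q_k-q_{k-1}$ and $\bar q_k=(q_k+q_{k-1})/2$. For $k\ge2$, define
$$\mathcal E_k=\sum_{j=k-1}^{k}\Big[U_k(\bar q_j)+\tfrac18v_j^\top\nabla^2F(\bar q_j)v_j\Big],\qquad J_k=\frac{\mathcal E_k}{G_kR_k},$$
$$\nu_k^2=\frac{|v_{k-1}|^2+|v_k|^2+|v_{k+1}|^2+|\nabla U_k(q_k)|^2}{R_k}.$$
Let $\delta_k$ be the largest of $|\xi_{k-1}|$, $|\xi_k|$ and $\|A_{k\pm1}-A_k\|$.

**Lemma B.2 (Energy inequality).** There are $j_0,c,C>0$, depending only on $\beta$ and $a_\pm$, such that the following holds whenever $J_k\le2j_0$ and $\delta_k\le j_0G_k^2$. We have $U_k(q_k)\le\min\{C\mathcal E_k,c_0G_kR_k\}$, $|\mathcal E_k-2U_k(q_k)|\le CR_k\nu_k^2$, and
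$$J_{k+1}\le J_k+\frac{C\delta_k-c\nu_k^2}{G_k}.\tag{5}$$
If $\Delta_k\ge\epsilon$, then also
$$\nu_k^2\ge cG_k^2J_k,\qquad J_{k+1}\le J_k+\frac{C\delta_k^2/G_k^2-c\nu_k^2}{G_k}.\tag{6}$$

*Proof.* Drop the index $k$ from $A,U,G,R$. For $j=k-1,k$, the recurrence (3) reads
$$v_{j+1}-\beta v_j=-2(1+\beta)A\nabla U(q_j)+O(\delta_k).\tag{7}$$
The bound on $\mathcal E_k$ bounds the midpoints, so $|v_{k-1}|^2+|v_k|^2\le C\mathcal E_k$. Since $U\ge0$ has a bounded Hessian, $|\nabla U|^2\le CU$. Taylor's formula now gives the claims about $U(q_k)$, for small $j_0$. By (7), $|v_{k+1}|^2\le C(\mathcal E_k+\delta_k^2)$. All three velocities are thus $O(\sqrt{j_0})$.

Let $E_j=U(\bar q_j)+\frac18v_j^\top\nabla^2F(\bar q_j)v_j$ and $w_j=v_j+v_{j+1}$. Expand $E_j$ and $E_{j+1}$ at $q_j$, using $\nabla^2U+\nabla^2F=A^{-1}$:
$$E_{j+1}-E_j=\tfrac12\nabla U(q_j)^\top w_j+\tfrac18(v_{j+1}-v_j)^\top A^{-1}w_j+O(|v_j|^3+|v_{j+1}|^3).$$
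The left side of (7) equals $\frac{1+\beta}2(v_{j+1}-v_j)+\frac{1-\beta}2w_j$. Substitution gives
$$E_{j+1}-E_j=-\frac{w_j^\top A^{-1}w_j}{8K_\beta}+O(\delta_k|w_j|+|v_j|^3+|v_{j+1}|^3).\tag{8}$$
Subtracting (3) at $k-1$ from (3) at $k$ yields
$$w_k+\beta w_{k-1}=2(1+\beta)A[\nabla F(q_k)-\nabla F(q_{k-1})]+O(\delta_k).$$
As $F$ is strongly convex on bounded sets, $|v_k|\le C(|w_k|+|w_{k-1}|+\delta_k)$. The same bound follows for $v_{k\pm1}$ and, by (7), for $\nabla U(q_k)$. Sum (8) over $j=k-1,k$ and absorb the cubic terms:
$$E_k+E_{k+1}\le\mathcal E_k-cR\nu_k^2+C\delta_k^2 .$$

In particular, Lemma B.1(c) applies at $\bar q_k$ and $\bar q_{k+1}$ with $A'=A_{k+1}$. Its first bound gives $\mathcal E_{k+1}\le\mathcal E_k+R(C\delta_k-c\nu_k^2)$. Since $G_{k+1}R_{k+1}=GR(1+O(\delta_k/G))$, this proves (5).

If $\Delta_k\ge\epsilon$, Lemma B.1(b) gives $\mathcal E_k\le CR\nu_k^2/G$, which is the first part of (6). By the second bound in Lemma B.1(c), changing the matrix then costs at most $CR(\delta_k\nu_k+\delta_k^2)/G$. Young's inequality gives $\mathcal E_{k+1}\le\mathcal E_k+R(C\delta_k^2/G^2-c\nu_k^2)$. Changing the denominator of $J$ enlarges $C$ and adds $C\delta_kJ_k/G\le Cj_0\nu_k^2/G$, which is absorbed for small $j_0$. ∎

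### B.3 Escape from degenerate points

Fix $k_0=O(\log(1/\delta))$ so that $\delta_k\le C\delta$ for $k\ge k_0$, and let $M=\lfloor\tau^4\epsilon/\delta\rfloor$. A time $n\ge k_0$ is *critical* if $\Delta_n<\epsilon$ and $j_0/2<J_n\le j_0$. After a critical time, (5) gives
$$J_k\le j_0+C\tau^4\le\tfrac32j_0\qquad(n\le k\le n+M).\tag{9}$$
The run *stalls* at a critical time $n$ if it continues through time $n+M$ and $J_{n+M}>J_n$.

For two runs that agree through time $n$, put $d_k=q_k-q_k'$ and $D_k=\max_{j\le k}|d_j|$. Let $\phi$ be a unit top eigenvector of $A_n$. The runs are *$\varsigma$-coupled at $n$* if $|\varsigma|\le C\delta$, $d_{n+1}=\varsigma(\phi+O(\delta))$, and for $n<k<n+M$,
$$\mathcal Ld_k=A_n[\nabla F(q_k)-\nabla F(q'_k)]+\frac{\mathbf 1\{k=n+1\}}{2(1+\beta)}d_{n+1}+O(\delta(k-n)D_k).\tag{10}$$

**Lemma B.3 (The stalling set is thin).** If two $\varsigma$-coupled runs both stall at $n$, then $|\varsigma|\le Ce^{-c\epsilon^2/\delta}$.

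*Proof.* Write $A,f,R$ for the values at time $n$. Indices lie in $[n,n+M)$. Until the last line, constants do not depend on $\tau$.

*Step 1: Both runs have nearly the same constant normalization.* We have $\|A_k-A\|\le C\tau^4\epsilon$. Summing (5) and using $J_{n+M}>J_n$ gives, for each run,
$$\sum_k\nu_k^2\le C\tau^4\epsilon,\qquad J_k=J_n+O(\tau^4),\qquad\mathcal E_k=\mathcal E_n+O(\tau^4\epsilon R).$$
Define $\gamma_k=\tau\epsilon+(\nu_k+\nu_k')/\tau$. By Cauchy–Schwarz,
$$\sum\gamma_k\le C\tau\quad\text{over any }\lceil1/\epsilon\rceil\text{ consecutive indices.}\tag{11}$$
Since $\delta/\epsilon^2$ is small, every index lies in such a block. Each block contains a *good* index, one with $\gamma_k\le C\tau\epsilon$.

Define $F_*\ge1$ by $g(F_*)=\max\{2,g(f)-\mathcal E_n\}$. Identity (4) and Lemma B.2 give $g(F_k)=g(f)-\mathcal E_n+O(\tau\gamma_kR)$. As $g(F_k)\ge2$, we also have $|g(F_k)-g(F_*)|\le C\tau\gamma_kR$. Using both at a good index,
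$$g(f)-g(F_*)\ge\mathcal E_n-C\tau^2\epsilon R\ge j_0\epsilon R/4 .$$
Since $g'\le2R$ on $[1,f]$, it follows that $f=a_1\ge F_*+c\epsilon$.

For bounded $x,y\ge1$, we have $|g(x)-g(y)|\ge c|x-y|\max\{x-1,|x-y|\}$. If $R>\epsilon$, then $R=f-1$, and Lemma B.1(a) gives $F_k-1\ge R/3$. Thus $|F_k-F_*|\le C\tau\gamma_k$. If $R=\epsilon$, we get $|F_k-F_*|\le C\sqrt{\tau\epsilon\gamma_k}$ instead. In both cases, and for both runs,
$$|F_k-F_*|\le C\gamma_k,\qquad|(A/F_k-I)q_k|\le C\tau\gamma_k\sqrt R.\tag{12}$$
The second bound uses $(A_k/F_k-I)q_k=-A_k\nabla U_k(q_k)$.

The matrix $\hat A=A/F_*$ has top eigenvalue $\lambda_1\ge1+c\epsilon$. By pigeonhole, $[1,\lambda_1]$ contains an interval $(\lambda_-,\lambda_+)$ of length at least $c\epsilon/d$ with no eigenvalue. Let $\Pi$ project onto the eigenvalues at least $\lambda_+$. At a good index, (12) gives $|\Pi q_k|\le C\tau^2\sqrt R$. By (11), $q_k$ moves by at most $C\tau^2\sqrt R$ within a block. Hence, for all $k$,
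$$|\Pi q_k|+|\Pi q_k'|\le C\tau^2\sqrt R.\tag{13}$$

*Step 2: A moving projection decouples the difference.* Put
$$\hat q_k=\frac{q_k+q_k'}2,\qquad\ell_k=\sqrt{|\hat q_k|^2+\tau^2\epsilon},\qquad w_k=\frac{\hat q_k}{\ell_k},\qquad\chi_k=\frac{\ell_k^2}{F_*^2}.$$
By (12), $\ell_k^2\le F_*^2-1+C\tau$, so $\chi_k\in[0,1]$. Also $|\chi_{k+1}-\chi_k|\le C\gamma_k$ and $\chi_k(1-|w_k|^2)\le\tau^2\epsilon\le\gamma_k$.

Suppose that $D_k\le\tau\sqrt R$; Step 4 verifies this inductively. The two cases of Step 1 give $\ell_k\ge c\tau\sqrt R$, and so $|q_k|+|q_k'|\le C\ell_k$. The definition of $\gamma_k$, (12) and (13) then imply
$$|w_{k\pm1}-w_k|+|(\hat A-I)w_k|\le C\gamma_k,\qquad|\Pi w_k|\le C\tau.\tag{14}$$
Set $\alpha_k=w_k^\top d_k$ and $y_k=d_k-\alpha_kw_k$. We use the exact identity
$$\nabla F(q_k)-\nabla F(q_k')=\frac12\Big(\frac1{F_k}+\frac1{F_k'}\Big)d_k-\frac{2\hat q_k\hat q_k^\top d_k}{F_kF_k'(F_k+F_k')}.$$
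With (12) and (14), it shows that the first term on the right of (10) is $\hat Ad_k-\chi_k\alpha_kw_k+O(\gamma_kD_k)$. Equation (10) also gives $D_{k+1}\le CD_k$, and its error term is $O(\gamma_kD_k)$. Applying $I-w_kw_k^\top$ and $w_k^\top$ to (10) therefore yields, for $k\ge n+2$,
$$\mathcal Ly_k=\hat Ay_k+O(\gamma_kD_k),\qquad\mathcal L\alpha_k=(1-\chi_k)\alpha_k+O(\gamma_kD_k).\tag{15}$$

*Step 3: Adapted norms.* The scalar equation $\mathcal Ly_k=\lambda y_k$ is $y_{k+1}=(1+\beta)ty_k-\beta y_{k-1}$, where $t=2\lambda-1$. For $\lambda\in[0,1]$, consider the form
$$2y_k^2-2(1+\beta)ty_ky_{k-1}+(1+\beta^2)y_{k-1}^2.\tag{16}$$
Its determinant is at least $(1-\beta)^2$, so it is uniformly positive definite. One step decreases it by
$$K_\beta^{-1}(y_{k+1}-y_{k-1})^2+(1-\beta^2)(1-t^2)y_k^2\ge0.$$

For $\lambda\ge1$, let $\mu(\lambda)\ge1$ solve $\mu+\beta/\mu=(1+\beta)t$. Then $\mu(1)=1$ and $\mu'\ge2$. One step multiplies the coordinates $y_k-(\beta/\mu)y_{k-1}$ and $y_k-\mu y_{k-1}$ by $\mu$ and $\beta/\mu$, respectively. This change of coordinates is uniformly invertible.

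Diagonalize $\hat A$ in (15) and put $\mu_\pm=\mu(\lambda_\pm)$. Let $P_k$ be the Euclidean norm of the coordinates whose multiplier is at least $\mu_+$. Let $Q_k$ be the joint norm of all the others, using (16) for eigenvalues at most $1$ and, with $t=1-2\chi_k$, for $\alpha$. Then
$$P_{k+1}\ge\mu_+P_k-C\gamma_kD_k,\qquad Q_{k+1}\le\mu_-Q_k+C\gamma_kD_k,\tag{17}$$
and $D_k\le C\max_{n+2\le j\le k}(P_j+Q_j)$.

*Step 4: Exponential separation.* Initially $D_{n+2}\le C|\varsigma|\le\tau\sqrt R$. By (14), $|\phi^\top w_k|\le C\tau$ at $k=n+1,n+2$. Equation (10) at $k=n+1$ thus gives
$$y_{n+1}=\varsigma(\phi+O(\tau)),\qquad y_{n+2}=\varsigma\big((2(1+\beta)\lambda_1-\beta)\phi+O(\tau)\big).$$
Hence $P_{n+2}\ge|\varsigma|$ and $Q_{n+2}\le C_1P_{n+2}$ for a constant $C_1$.

Let $\bar\mu=(\mu_++\mu_-)/2$. We claim that for $n+2\le j\le k<n+M$,
$$P_k\ge\tfrac12\bar\mu^{k-j}P_j,\qquad Q_k\le(2C_1+1)P_k,\qquad D_k\le\tau\sqrt R.$$
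Assume the claim through time $k$. Then $D_i\le CP_i$ for $n+2\le i\le k$, so (17) gives $P_{i+1}\ge\bar\mu e^{c\epsilon-C\gamma_i}P_i$. By (11), $\sum_{i=j}^k\gamma_i\le C\tau(1+\epsilon(k+1-j))$. For small $\tau$, this proves the first inequality at $k+1$. Next, (17) and (11) give
$$Q_{k+1}\le2P_{k+1}\Big[C_1+C\sum_{i\le k}(\mu_-/\bar\mu)^{k-i}\gamma_i\Big]\le(2C_1+C\tau)P_{k+1}.$$
Finally, (13) and (14) give
$$D_{k+1}\le CP_k\le C(|\Pi y_k|+|\Pi y_{k-1}|)\le C\tau^2\sqrt R\le\tau\sqrt R.$$
This proves the claim. It yields $\frac12\bar\mu^{M-3}|\varsigma|\le P_{n+M-1}\le C$. Since $\bar\mu\ge1+c\epsilon$, the lemma follows. ∎

### B.4 Confinement and accumulated speed error

A run *starts in $\mathcal K$* if $A_0$ comes from a pair in $\mathcal K$ and, for each fixed $k$, $q_k$ is within $C_k\delta$ of the value $(-1)^kp_k$ on that pair's frozen orbit (2). Let $\psi_k=\delta/\Delta_k$ if $\Delta_k\ge\epsilon$, and $\psi_k=\epsilon$ otherwise.

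**Proposition B.4.** Suppose that a run starts in $\mathcal K$ and does not stall. Then $J_k\le\frac32j_0$ for all $k\ge k_1$, where $k_1\le C$, and
$$\sum_{j=1}^k|F_j-f_j|\le C\Big(1+\sum_{j=1}^k\psi_j\Big).\tag{18}$$

*Proof. Entry.* Let $\Delta_0>0$ be the least margin on $\mathcal K$. For $k\le k_0$, we have $\Delta_k\ge\Delta_0/2\ge\epsilon$. Whenever Lemma B.2 applies at such a time, (6) gives
$$J_{k+1}\le(1-c)J_k+C\delta_k^2.\tag{19}$$
So $J_k\le j_0/2$ is preserved once $\delta_k$ is below a threshold that depends only on $\beta,a_\pm,\Delta_0$.

On an admissible frozen orbit, $J_k\to0$. Choose $k_1\ge2$ such that $J_{k_1}<j_0/4$ on that orbit and $C_0\beta^{k_1-1}$ is below half the threshold. These conditions are open, so $k_1$ can be chosen bounded on $\mathcal K$. We take $k_0\ge k_1$. For small $\delta$, the actual run has $J_{k_1}\le j_0/2$. For $k_1\le k\le k_0$, (19) then gives $J_k\le j_0/2$ and
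$$|F_k-f_k|\le C\sqrt{J_k}\le C(e^{-ck}+\delta).$$
The times up to $k_0$ therefore contribute $O(1)$ to (18).

*Confinement.* Suppose that $n\ge k_0$ and $J_n\le j_0$.

- If $J_n\le j_0/2$, then (5) gives $J_{n+1}\le j_0$.
- If $J_n>j_0/2$ and $\Delta_n\ge\epsilon$, then $\nu_n^2\ge c\epsilon^2$, so (5) gives $J_{n+1}\le J_n$.
- Otherwise $n$ is critical. Then (9) holds, and $J_{n+M}\le J_n$ unless the run ends first.

Induction proves the bound on $J_k$.

*Summation.* Let $Y_k=(J_k+\delta^2/G_k^4)^{1/2}$, which is bounded. The term $\delta^2/G_k^4$ changes by at most $C\delta^3/G_k^5$ per step. Thus the increment bounds in (5) and (6) also hold for $Y_k^2$, with $\delta$ in place of $\delta_k$.

If $\Delta_k\ge\epsilon$, then $\psi_k\le G_kY_k\le C(\nu_k+\psi_k)$, and we use (6). Otherwise $\delta/\epsilon\le G_kY_k\le C\epsilon$, and we use (5). In both cases,
$$Y_{k+1}-Y_k\le\frac{Y_{k+1}^2-Y_k^2}{2Y_k}\le C\psi_k-\frac{c\nu_k^2}{\nu_k+\psi_k}\le C'\psi_k-c\nu_k.$$
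Lemma B.1(b) gives $|F_k-f_k|\le C(\nu_k+\psi_k)$. Summing proves (18). ∎

For small $\delta$, the resulting bound on $|q_k|$ depends only on $\mathcal K,\beta,a_\pm,C_0$, and not on the coefficient of $\delta$ in (3). It holds up to and including the window of a first stall. So (3) needs to be verified only while the state is bounded.

*Proof of Lemma 2.2.* For $h>0$, we have $|p/|(h,p)|-\nabla F(p)|\le|h-1|$. Eliminating $u$ from (2) therefore gives
$$\pi_{k+1}=\beta\pi_k-(1-\beta)\Theta\nabla F(p_k)+O(\beta^k),\qquad\pi_k=p_k-p_{k-1}.$$
This is (3) with $\delta=0$. The entry argument applies to all pairs near an admissible one. For them, (19) holds at all later times, so $J_k\to0$. Then $v_k\to0$, and $q_k$ converges to one of the at most two zeros of $U$. This proves openness.

The zero state and the period-two states are admissible by definition. Now let $\theta_1<2$ and put $|\pi|_*^2=\pi^\top\Theta^{-1}\pi/(1-\beta)$. The $\pi_k$ are bounded. By $\nabla^2F\preceq I$ and Young's inequality, $F(p_k)+\frac\beta2|\pi_k|_*^2$ decreases in one step by at least
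$$(1-\beta)(1-\theta_1/2)|\pi_{k+1}|_*^2-O(\beta^k).$$
Hence $\pi_k\to0$, then $\nabla F(p_k)\to0$, and so $p_k\to0$. ∎

## C Proof for quadratic loss

*Proof of Theorem 3.4.* Put $\delta=1/W$. Let $p_k$ be the component of $m_k/|b|$ in $\operatorname{Range}H$, and let $h_k$ be the norm of its kernel component. Then $|h_k-1|\le\beta^k+\sigma$. With $\tilde\omega_k$ the range component of $\omega_k/|b|$,
$$p_{k+1}-(1+\beta)p_k+\beta p_{k-1}=(1-\beta)\Big[-\frac{\eta_{k-1}H}{|b|}\frac{p_k}{|(h_k,p_k)|}+\tilde\omega_k-\tilde\omega_{k-1}\Big].$$
This is (3) on $\operatorname{Range}H$, with $A_k=\eta_{k-1}H/(2K_\beta|b|)$ and $A_0=A_1$. Initially $\theta_1=1$, so the start is admissible by Lemma 2.2. Fix a small $\epsilon$, independent of $W$.

Changing only $\omega_n$, by $(-1)^{n+1}\varsigma|b|\phi/(1-\beta)$, leaves every $h_k$ and $A_k$ unchanged. Subtracting the two recurrences gives (10). Condition on all the other noise vectors. By Lemma B.3, the values of $\omega_n$ that cause a stall at $n$ meet each line parallel to $\phi$ in a set of diameter at most $C|b|e^{-cW}$. By Fubini, they have probability at most $C\sigma^{-1}e^{-cW}$. A union bound and Proposition B.4 give $J_W\le\frac32j_0$ with the stated probability.

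After the warm-up, the kernel component of $m_k$ converges geometrically to $b$, and $\sum_{k\ge W}\delta_k\le C\delta$. By (5), $J_k\le2j_0$ at all later times and $\sum\nu_k^2<\infty$. Every limit point $q$ of $q_k$ thus satisfies $Aq=F(q)q$ for the final matrix $A$. Hence $F(q)$ belongs to the list $(1,a_1,a_2,\dots)$.

Lemma B.1(b) gives $|F(q)-f|\le C\epsilon$. Choosing $C\epsilon$ below every nonzero difference in that list forces $F_k\to f$. Thus $b^\top(x_{k-1}-x_k)\to\eta|b|/f$. Since $Hx_k$ is bounded, $V_T\to|b|/f$, which is the claimed limit. ∎

## D Proof for general loss

### D.1 One update in local coordinates

Lemma F.3 of [A26] bounds the size of the geometric errors. Since $\sigma$ may be much smaller than $\delta$, we also need to bound their derivatives. Write $\mathcal O$ for a $C^1$ function whose values and first derivatives are at most $C\delta$. Let $\mathsf Q=[-e,N]$.

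**Lemma D.1.** We have $\|\Theta'\|\le C\delta$. For $s\in[0,S]$, bounded $Z$ with $h\ge0$, small $\delta$ and $\rho\ge C\eta$, one update with error $|\omega|\le C\delta B_-$ stays in the tube and has the form
$$(\hat h,\hat p)=\beta(h,p)+(1-\beta)\big[(1,\Theta(s)u)+\mathsf Q(s)^\top\omega/B(s)\big]+\mathcal O(s,u),$$
$$(s^+,u^+,h^+,p^+)=\Big(s+\frac{\hat h}{|(\hat h,\hat p)|},\ u-\frac{\hat p}{|(\hat h,\hat p)|},\ \hat h,\ \hat p\Big)+\mathcal O(s,u,\hat h,\hat p).$$

*Proof.* Differentiating $\nabla L(z)=-Be$ gives $|\eta\nabla^2L(z)e|\le2\delta B$. Together with the third-derivative bound, this gives $\|\Theta'\|\le C\delta$ and
$$\eta\nabla^2L(\Psi(s,u))/B=N\Theta N^\top+O(\delta).$$
Also $\|\mathsf Q'\|\le C\delta$ and $D\Psi/\eta=[e,N]+O(\delta)$. The function $\mathsf Q^\top\nabla L(\Psi)/B-(1,\Theta u)$ vanishes at $u=0$, and these estimates bound both of its partial derivatives by $C\delta$. This proves the first formula, with $(\hat h,\hat p)=\mathsf Q(s)^\top m^+/B(s)$. In particular, $\hat h\ge(1-\beta)/2$.

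For $|w|\le1$, lift the segment from $\Psi(s,u)$ to $\Psi(s,u)+\eta[e,N](s)w$ through $\Psi$. The lift has length at most $2|w|$, so it stays in the coordinate domain. Along it, $D\Psi/\eta=[e,N](s)+O(\delta)$. By the inverse function theorem, its endpoint has derivatives $I+O(\delta)$ with respect to both $(s,u)$ and $w$. At $w=0$ the endpoint is $(s,u)$, so in general it is $(s,u)+w+\mathcal O$.

Take $w=(\hat h,-\hat p)/|(\hat h,\hat p)|$. Finally, the buffer changes frame through $B(s)\mathsf Q(s^+)^\top\mathsf Q(s)/B(s^+)=I+\mathcal O$. ∎

### D.2 Tracking and iteration counts

*Proof of Theorem 3.1.* We stop the run at $n_\beta$.

*Step 1: The recurrence.* For a fixed realization of either model, the perturbation term in Lemma D.1 is itself $\mathcal O(s,u)$. While the state is bounded, we have $|h_k-1|\le\beta^k|h_0-1|+C\delta$ and
$$p_{k+1}-\beta p_k=(1-\beta)\Theta(s_k)u_k+\mathcal O,\qquad u_k-u_{k-1}=-\frac{p_k}{|(h_k,p_k)|}+\mathcal O.\tag{20}$$
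Subtract the first identity at $k-1$ from the one at $k$ and insert the second. This gives (3) with $A_k=A(s_k)$ and $C_0=a_+\max_{\mathcal K}|h_0-1|$. By Lemma D.1, the run starts in $\mathcal K$.

By (20), a bound on the $p_k$ also bounds the $u_k$. The observation after Proposition B.4 thus closes the boundedness induction through the window of a first stall. In particular, $c_2\le s_{k+1}-s_k\le2$, where $c_2\in(0,1)$ does not depend on $c_1$. Only $C(1+T_\beta)$ times need to be considered.

*Step 2: The coupling.* Let $n$ be critical. Consider two runs whose perturbations differ only at update $n$, by $(-1)^{n+1}\varsigma B(s_n)N(s_n)\phi/(1-\beta)$. In model (R), this means that all other updates use the same perturbation field. Lemma D.1 gives $d_{n+1}=\varsigma(\phi+O(\delta))$.

Let $H_k$ and $\Xi_k$ be the largest differences, up to time $k$, in $h$ and in $(s,u)$, respectively. At time $n+1$ they are $O(\delta|\varsigma|)$ and $O(|\varsigma|)$. For $k>n$, the derivative bounds and the contraction of $h$ by the factor $\beta$ give
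$$H_{k+1}\le C\delta(\Xi_k+D_k),\qquad\Xi_{k+1}\le(1+C\delta)\Xi_k+CD_{k+1}.$$
Since $\delta M\le1$, we obtain $\Xi_k\le C(k-n)D_k$ and $H_k\le C\delta(k-n)D_k$.

Now compare the second-order recurrences that (20) gives for the two runs.

- The $\mathcal O$ terms and the term $(\Theta(s_k)-\Theta(s_{k-1}))u_{k-1}$ differ by $O(\delta(\Xi_k+H_k+D_k))$.
- Replacing $h_k$ and $h_k'$ by $1$ changes the difference by $O(H_k+\delta D_k)$.
- Replacing $A_k$ and $A_k'$ by $A_n$ changes it by $O(\delta\Xi_k+\delta(k-n)D_k)$.

All these errors are $O(\delta(k-n)D_k)$. The altered perturbation itself appears only at $k=n+1$, where it gives the indicator term. This proves (10).

*Step 3: The probability of a stall.* In model (N), condition on all noise vectors except $\omega_n$. By Lemma B.3, the values that cause a first stall at $n$ meet each line parallel to $N(s_n)\phi$ in a set of diameter at most $CB_+e^{-c\epsilon^2/\delta}$. Their probability is at most $C\sigma^{-1}e^{-c\epsilon^2/\delta}$.

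In model (R), the lifting argument and the injectivity of $\Psi$ show that distinct iterates are at least $c_2\eta/2$ apart. Choose $c_1<c_2/(8\sqrt d)$, so that the support of each bump contains at most one iterate. Let $j(n)$ be a lattice point nearest to $x_n/(c_1\eta)$, with a fixed rule for ties. This bump equals $1$ near $x_n$, so it contributes exactly $\zeta_{j(n)}$ to $\omega_n$.

Consider the event that the run reaches $n$ within the bounds of Step 1, that $n$ is critical, and that $j(n)=j$. On this event no earlier iterate meets bump $j$. Hence neither the event nor the state at time $n$ depends on $\zeta_j$. Later iterates in the window also avoid the bump, so Step 2 applies when only $\zeta_j$ varies. Conditioning on the other vectors and summing over the disjoint events indexed by $j$ gives the same probability bound.

A union bound over $n$ gives the probability in the theorem. If $\Delta\ge\epsilon$ on $[0,S]$, no time before $n_\beta$ is critical, and no randomness is needed.

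*Step 4: The clock.* Suppose that there is no stall. Lemma D.1 gives $s_k-s_{k-1}=1/F_k+O(\delta+\beta^k)$, and $f$ is $C\delta$-Lipschitz in $s$. Therefore
$$t(s_k)-t(s_{k-1})=f_k/F_k+O(\delta+\beta^k).$$
On $[s_{k-1},s_k]$, which has length at least $c_2$, we have $\delta+\psi_k\le C\psi(s)$. By (18),
$$|t(s_k)-k|\le C\Big(1+\int_0^{s_k}\psi\Big).$$
At $k=n_\beta$ this gives the iteration count, because $S\le s_{n_\beta}\le S+2$ and $\bar s'\le1$.

For $k\le\min\{n_\beta,T_\beta\}$, use $f\ge1$ and $\psi\le2\epsilon$ to get
$$|s_k-\bar s(k)|\le|t(s_k)-k|\le C\big(1+\mathcal R(k)+2\epsilon|s_k-\bar s(k)|\big).$$
The last term is absorbed for small $\epsilon$. The tracking bound follows from $|x_k-X_\beta(k)|\le\eta(|u_k|+|s_k-\bar s(k)|)$. ∎

*Proof of Corollary 3.2.* Take $\epsilon=C'\sqrt{\delta\Lambda}$ with $C'$ large, so that the failure probability is at most $\sigma$. Part (a) follows from $\psi\le2\epsilon$. In (b), we may assume $2\epsilon<\kappa$. Integration then gives
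$$\mathcal R(k)\le C\big(\delta k+m\epsilon^2/\delta+m\log(1/\epsilon)\big),$$
and $\log(1/\epsilon)\le\log(1/\delta)\le\Lambda$. ∎

## E Proof of the lower bounds

*Proof of Theorem 3.3.* We use losses of the form
$$L(s,u)=-s+K_\beta\,a(s)u^2,\qquad\tfrac12\le a\le\tfrac32,$$
where the first three derivatives of $a$ are $O(\delta)$. The path is $z(s)=(s,0)$, with $B=1$ and $A=a$. We take $S=3/\delta$.

*Step 1: A criterion for staying on the floor.* The linearization of (2) at $h=1$ and $(u,p)=0$ is
$$\mathsf J(a)=\begin{pmatrix}1-2(1+\beta)a&-\beta\\2(1+\beta)a&\beta\end{pmatrix}.$$
It is Schur stable for $a<1$. For $a\ge1-c$, its eigenvalues $-\mu(a)$ and $-\beta/\mu(a)$ are real and distinct, where $\mu$ continues the function of Section B.3. Use an eigenbasis norm on this range and a Lyapunov norm for $a\le1-c/2$, and join their squares by a partition of unity. This gives uniformly equivalent norms $|\cdot|_a$, Lipschitz in $a$, in which $\mathsf J(a)$ has norm at most $e^{\Omega(a)}$, where
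$$\Omega(a)=C_3(a-1)_+-c_3(1-a)_+,\qquad c_3,C_3>0.$$

Suppose that $n\le2/\delta$ and that, for all $0\le j\le k\le n$,
$$\int_j^k\Omega(a(s))\,ds\le\tfrac14\Lambda_*,\qquad\int_0^k\Omega(a(s))\,ds\le-ck.\tag{21}$$
Put $r_k=|(u_k,p_k)|_{a(s_k)}$. As long as $\sum_{j\le k}r_j^2\le1$, the update equations give $h_{k+1}\ge(1-\beta)/2$, $|h_{k+1}-1|\le C(\beta^k+\delta)$ and $|s_k-k|\le C$. They also give
$$r_{k+1}\le\exp\big(\Omega(a(s_k))+C(\delta+\beta^k+r_k^2)\big)r_k+C\sigma .$$
Sums of these exponents differ from the corresponding integrals in (21) by $O(1)$. Hence $r_{k+1}\le C(r_0e^{-ck}+\sigma^{3/4}/\delta)$, where $r_0$ may be taken to be the radius in the theorem.

Since $\sigma\le\delta^3$, the sum of squares is at most $C(r_0^2+\delta^{3/2})<1$ for small $r_0$ and $\delta$. The induction closes, and $s_n=n+O(1)$. Since $f\le\frac32$,
$$s_n-\bar s(n)\ge\frac23\int_0^n(a-1)_+\,ds-C.\tag{22}$$

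*Step 2: The two profiles.* Let $\vartheta=c_4\sqrt{\delta\Lambda_*}\le c_4$, with $c_4$ small. Note that $\Lambda_*\to\infty$ as $\delta\to0$, so the constant in (22) will be negligible.

For (a), take
$$a(s)=1+\tfrac14\sin(\delta s-1),\qquad n=\lfloor(1+\vartheta)/\delta\rfloor.$$
Then $\Omega(a)\le-c$ on $[0,1/(2\delta)]$ and $\Omega(a)\le0$ on $[0,1/\delta]$. Moreover, $\int_0^n(a-1)_+$ is of order $\vartheta^2/\delta=c_4^2\Lambda_*$. So (21) holds for small $c_4$, and (22) proves (a).

For (b), fix $t_0>0$ so small that the periodic function $\Omega(1+\cos t-\cos t_0)$ has negative mean. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Take
$$a(s)=1-\tfrac14\chi(\delta s)+\vartheta\big(\cos(\delta s/\vartheta)-\cos t_0\big),\qquad n=\lfloor2/\delta\rfloor.$$
The derivative bounds hold because $\vartheta\ge\delta$.

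The function $\Omega$ is increasing and positively homogeneous in $a-1$. Full periods therefore contribute negatively, and every integral of $\Omega(a)$ over an interval is at most $C\vartheta^2/\delta$. Also $\Omega(a)\le-c$ on $[0,1/(2\delta)]$. So (21) holds for small $c_4$. Finally, $\int_{1/\delta}^n(a-1)_+\ge c\vartheta/\delta$, and (22) proves (b). ∎
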